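\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{LQG Risk-Sensitive Major-Minor Mean-Field Game Systems:\\ Sharp $\varepsilon$-Nash Bounds without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean-field strategies of Liu, Firoozi and Breton for linear-quadratic-Gaussian (LQG) risk-sensitive games with one major agent and $N$ minor agents. Their $\varepsilon$-Nash theorem confines states and controls to compact sets, and they leave the unrestricted case open. We remove this restriction. We assume convex costs, solvable consistency equations, and independent initial states with a common mean within each type. The initial states must also satisfy an exponential moment condition, which holds when they are bounded and cannot be dropped in general. For large $N$ and a small error $\tau_N$ in the type frequencies, a unilateral deviation lowers the certainty equivalent of a minor agent by at most $C(N^{-1}+\tau_N^2)$. For a major agent with risk sensitivity $\delta_0$ and volatility $\sigma_0$, the bound is $C(N^{-1}+\tau_N^2+\delta_0^2N^{-2})$. It holds up to $\delta_0=cN$, provided that $\delta_0\|\sigma_0\|^2$ stays bounded. Given bounds on the data and the Riccati solution, the constants do not depend on the number of types. If the major agent's initial state is deterministic, a deterministic shift of its mean-field forecast removes the term $\delta_0^2N^{-2}$. An explicit example shows that all these orders are sharp, and that the range $\delta_0\le cN$ is optimal for decentralized strategies up to the value of $c$.
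\end{abstract}
\end{frontmatter}

\section{Introduction}

Risk-sensitive control goes back to Jacobson \cite{Jac}, who replaced the expected cost of a linear-quadratic-Gaussian (LQG) problem by the expectation of its exponential. Such a criterion gives large weight to rare and costly trajectories. As a consequence, a modeling error that is small in mean square may have a large, or even infinite, effect on it.

Mean-field game (MFG) theory \cite{HMC,LL} relies on an error of this kind being harmless. Each agent replaces the empirical average of a large population by its limit and optimizes against that limit. The procedure is justified by an $\varepsilon$-Nash theorem, which bounds the gain from a unilateral deviation in the finite population. When a major agent is present \cite{Huang}, the limit is random and responds to that agent's deviations.

Liu, Firoozi and Breton \cite{LFB} introduced LQG risk-sensitive MFGs with a major agent and $K$ types of minor agents, and described the limiting equilibrium by coupled Riccati equations. Their $\varepsilon$-Nash theorem has error $o(N^{-1/2})$ plus a term of first order in the mismatch of type frequencies. It assumes that states and controls remain in compact sets, so that the exponential cost is Lipschitz. States driven by additive Wiener noise under affine feedback do not have this property, and \cite[Section 4.4]{LFB} records the removal of such conditions as an open question.

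In this paper, we answer that question and determine the order of the error. We measure costs by their certainty equivalents, and write $\tau_N$ for the $\ell^1$ distance between the actual and the assumed type frequencies. As in \cite{LFB}, the costs are convex and the Riccati equations are assumed to be solvable. The initial states are independent, have a common mean within each type, and satisfy an exponential moment condition. Under these hypotheses, and for large $N$ and small $\tau_N$, our contributions are the following.
\begin{itemize}
\item We prove the $\varepsilon$-Nash property with unrestricted states and controls, and with the second-order error $\varepsilon=O(N^{-1}+\tau_N^2)$ (Theorem~\ref{thm:main}). The deviating agent may even know the future noise of all other minor agents. The constants depend on bounds for the data and the Riccati solution, but not on $K$ or on the subpopulation sizes. In particular, every agent may have its own type.
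\item We allow the major agent's risk sensitivity $\delta_0$ to grow with $N$, keeping bounded the product $\delta_0\sigma_0\sigma_0\tp$ through which it enters the Riccati equations. For $\delta_0\le cN$, its error acquires the term $\delta_0^2/N^2$. When its initial state is deterministic, we construct risk-adjusted decentralized strategies whose error is $O(N^{-1}+\tau_N^2)$ throughout such a range (Theorem~\ref{thm:adj}).
\item We show by example that no term in these bounds can be improved. The unadjusted strategies may fail unless $\delta_0=o(N)$, and all decentralized strategies may fail when $\delta_0\ge N$ (Proposition~\ref{prop:toy1}). Moreover, the moment condition cannot be weakened to finiteness of the limiting costs (Proposition~\ref{prop:toy2}).
\end{itemize}

Section~\ref{sec:lit} discusses related work. Section~\ref{sec:single} proves a stability theorem for a single risk-sensitive agent whose model is perturbed. Section~\ref{sec:game} applies it to the game and presents the examples, and Section~\ref{sec:conc} concludes.

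\section{Literature Review}\label{sec:lit}
\subsection{Risk-Sensitive Control and Mean-Field Games}

Risk-sensitive MFGs were formulated in \cite{TZB}. LQG models were studied in \cite{MB} and, with common noise, in \cite{RF}. Apart from \cite{LFB}, two works are closest to ours. Wang and Huang \cite{WH} prove an $O(1/N)$-Nash theorem for symmetric risk-sensitive agents by rescaling high-dimensional Riccati equations, as Huang and Yang \cite{HY} had done in the risk-neutral case. Chen and Huang \cite{CH} observe that this method does not apply to their asymmetric graphon model. They obtain an $\varepsilon$-Nash theorem with unbounded states and controls through exponentiated error estimates, for compactly supported initial states and under a sign condition on the quadratic term of the Riccati equation. Thus the rate $1/N$ and the treatment of unbounded costs both have precedents in models without a major agent and with fixed risk sensitivity. We do not treat the network coupling of \cite{CH}.

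Several of our tools come from earlier work. The change of measure in Lemma~\ref{lem:girsanov} is that of \cite{Dun,LFB}, and the expansion of the cost around a candidate control follows \cite{FJC,LFB}. The duality between exponential costs and relative entropy is classical \cite{DMR}. Bounding a value by pathwise optimization with a martingale penalty is in the spirit of \cite{Rog}. The adjustment in Section~\ref{sec:adj} is motivated by Whittle's risk-sensitive certainty equivalence principle \cite{Whi}. Adverse changes of the law of a population also appear in the robust MFGs of \cite{DL}.

\subsection{MFGs with a Major Agent}

Risk-neutral major-minor games have been solved by state augmentation \cite{Huang}, probabilistic methods \cite{CZ}, convex analysis \cite{FJC} and rescaling \cite{MH}. The risk-sensitive model of \cite{CLX} contains a large group of major agents, each of whom is asymptotically negligible. For a single non-negligible major agent with an exponential-of-quadratic cost, we know of no $\varepsilon$-Nash theorem other than that of \cite{LFB}.

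\section{Variational Approach to Perturbed LQG Risk-Sensitive Control Problems}\label{sec:single}

We first consider one agent who uses the optimal feedback of a nominal model in a slightly different system. Every unilateral deviation in the game will reduce to this situation.

The state space is $E=(\mb R^n)^d$, normed by the largest Euclidean norm of the $d$ blocks. Gradients belong to the dual space $E^*$. Matrices carry the induced operator norms, with Hessians viewed as maps $E\to E^*$. On $\mc T=[0,T]$, the supremum norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_2$. Positive constants $C,c$ may change from line to line. They depend only on $n,m,r$ and the bound $L\ge1$ introduced below, and never on $d$.

Let $W$ be a Wiener process of dimension at most $2r$ for a filtration $(\mc F_t)$. Let the initial state $X_0$ and the \emph{whole path} of a continuous $\mb R^n$-valued process $\xi$ be $\mc F_0$-measurable. The dynamics and the output are
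\begin{equation}\label{eq:dyn}
dX_t=(AX_t+Bu_t+b+D\zeta_t)dt+\Sigma\,dW_t,\qquad \zeta=\xi+\mc LX,\qquad y=\Gamma X-\eta-H\zeta .
\end{equation}
All coefficients are deterministic, and $A,b,\Sigma,\eta$ may depend continuously on time. The deterministic linear operator $\mc L:C(\mc T;E)\to C(\mc T;\mb R^n)$ satisfies
\[
|(\mc LX)_t|\le\rho\sup_{t'\le t}|X_{t'}|,\qquad 0\le\rho\le1 .
\]
A control is admissible if it is $\mb R^m$-valued and progressively measurable, with $\|u\|_2<\infty$ a.s. Equation \eqref{eq:dyn} is then solved pathwise by Picard iteration. For $\delta>0$, set
\begin{gather}
f(y,u)=\tfrac12\ip{Qy}{y}+\ip{Su}{y}+\tfrac12\ip{Ru}{u},\qquad g(y)=\tfrac12\ip{\wh Qy}{y},\label{eq:fg}\\
\Lambda(u)=\int_0^Tf(y_t,u_t)dt+g(y_T),\qquad J(u)=\E e^{\delta\Lambda(u)},\qquad \mc J(u)=\frac1\delta\log J(u).\label{eq:cost}
\end{gather}
We call $\mc J$ the certainty equivalent. The nominal model is the one with $\zeta=0$. Its feedback law is
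\begin{equation}\label{eq:phi}
\varphi(t,X)=-R^{-1}\big[S\tp(\Gamma X-\eta)+B\tp(\Pi X+s)\big],
\end{equation}
where $\Pi(T)=\Gamma\tp\wh Q\Gamma$, $s(T)=-\Gamma\tp\wh Q\eta(T)$, and
\begin{align}
-\dot\Pi&=\Pi A+A\tp\Pi+\Gamma\tp Q\Gamma+\delta\Pi\Sigma\Sigma\tp\Pi-(\Pi B+\Gamma\tp S)R^{-1}(B\tp\Pi+S\tp\Gamma),\label{eq:Pi}\\
-\dot s&=(A\tp+\delta\Pi\Sigma\Sigma\tp)s+\Pi b-\Gamma\tp Q\eta-(\Pi B+\Gamma\tp S)R^{-1}(B\tp s-S\tp\eta).\label{eq:s}
\end{align}

\begin{assumption}\label{as:single}
The weights satisfy $R>0$, $\wh Q\ge0$ and $Q\ge SR^{-1}S\tp$, and \eqref{eq:Pi} has a solution on $\mc T$. The horizon $T$ and the norms of $A$, $B$, $b$, $D$, $\Gamma$, $\eta$, $H$, $Q$, $S$, $R$, $R^{-1}$, $\wh Q$, $\Pi$ are at most $L$. At most two block rows of $\Sigma$ are nonzero, and $(1+\delta)\|\Sigma\|^2\le L$.
\end{assumption}

This assumption is in force throughout the section. It gives $\Lambda\ge0$ and $\|s\|\le C$. Let $V(t,X)=\frac12\ip{\Pi X}{X}+\ip{s}{X}+V(t,0)$, and write $p=\Pi X+s$ and $y^\circ=\Gamma X-\eta$. By \eqref{eq:phi}--\eqref{eq:s}, we can choose $V(t,0)$ so that $V(T,X)=g(y^\circ)$ and
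\begin{equation}\label{eq:HJB}
\partial_tV+\ip{p}{AX+B\varphi+b}+\tfrac12\operatorname{tr}(\Sigma\tp\Pi\Sigma)+\tfrac\delta2|\Sigma\tp p|^2+f(y^\circ,\varphi)=0 .
\end{equation}

Let $X^*,\zeta^*,y^*$ solve the perturbed system \eqref{eq:dyn} under $u^*_t=\varphi(t,X^*_t)$. The processes $p_t$ and $y^\circ_t$ are evaluated along $X^*$. We also set
\begin{gather*}
\wh W_t=W_t-\delta\int_0^t\Sigma\tp p\,dt',\qquad \varsigma=(1+\delta)^{-1/2},\qquad a=1+|X_0|,\\
\beta=\|\xi\|+\rho a,\qquad \kappa=\|\xi\|+\rho(1+\|X^*\|).
\end{gather*}
Note that $\varsigma\le1$, $\delta\varsigma^2\le1$ and $\|\Sigma\|\le C\varsigma$. Our first estimate is pathwise, and so requires no moments of the competing control.

\begin{proposition}\label{prop:path}
There is $\lambda=c/\varsigma^2$ with the following property. For an admissible $u$ with state $X$, let $\vartheta=\Sigma\tp\Pi(X-X^*)$ and
$\mc M=\exp\big(-\lambda\int_0^T\ip{\vartheta}{d\wh W}-\frac{\lambda^2}2\|\vartheta\|_2^2\big)$. Then
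\[
\Lambda(u)-\Lambda(u^*)\ge-C\kappa^2-\lambda^{-1}\log\mc M\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Put $\omega=u-u^*$, $z=X-X^*$ and $\tilde y=y-y^*=\Gamma z-H\mc Lz$. Since $\dot z=Az+B\omega+D\mc Lz$ and $z_0=0$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:z}
|z_t|+|\tilde y_t|\le C\int_0^t|\omega|\,dt'.
\end{equation}
We have $\Lambda(u)-\Lambda(u^*)=I_1+I_2$, where
\begin{align*}
I_1&=\int_0^T\big(\ip{Qy^*+Su^*}{\tilde y}+\ip{S\tp y^*+Ru^*}{\omega}\big)dt+\ip{\wh Qy^*_T}{\tilde y_T},\\
I_2&=\int_0^Tf(\tilde y,\omega)dt+g(\tilde y_T).
\end{align*}
Let $\tilde\omega=\omega+R^{-1}S\tp\tilde y$. Completing the square gives $I_2\ge\|\tilde\omega\|_2^2/(2L)$. By \eqref{eq:z}, $|\omega_t|\le|\tilde\omega_t|+C\int_0^t|\omega|dt'$, so that $\|\omega\|_2\le C\|\tilde\omega\|_2$. Hence $I_2\ge2c_1\|\omega\|_2^2$ for a constant $c_1>0$.

In $I_1$, replace $y^*$ by $y^\circ$ and $\tilde y$ by $\Gamma z$, and call the result $I_1^\circ$. Since $\|\zeta^*\|\le\kappa$, we have $|I_1-I_1^\circ|\le C\kappa\|\omega\|_2$. From \eqref{eq:phi}--\eqref{eq:s} we obtain $S\tp y^\circ+Ru^*=-B\tp p$, $p_T=\Gamma\tp\wh Qy_T^\circ$, and
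\[
dp=\big(-A\tp p-\Gamma\tp(Qy^\circ+Su^*)+\Pi D\zeta^*\big)dt+\Pi\Sigma\,d\wh W .
\]
The product rule for $\ip pz$ therefore yields
\[
I_1^\circ=\int_0^T\ip{\vartheta}{d\wh W}+\int_0^T\big(\ip{\Pi D\zeta^*}{z}+\ip{p}{D\mc Lz}\big)dt .
\]
The last integral is also bounded in absolute value by $C\kappa\|\omega\|_2$. By Young's inequality,
\[
I_1+I_2\ge\int_0^T\ip{\vartheta}{d\wh W}+c_1\|\omega\|_2^2-C\kappa^2 .
\]
Finally, $\|\vartheta\|_2^2\le C\varsigma^2\|\omega\|_2^2$. Thus $c_1\|\omega\|_2^2\ge\frac\lambda2\|\vartheta\|_2^2$ for $\lambda=c/\varsigma^2$ with $c$ small.
\end{proof}

We next describe the cost of $u^*$. For continuous paths $X$ and $\zeta$, with $p,y^\circ,\varphi$ evaluated along $X$, define
\begin{equation}\label{eq:Y}
\mc Y(X,\zeta)=\int_0^T\big(\ip{p}{D\zeta}+f(y^\circ-H\zeta,\varphi)-f(y^\circ,\varphi)\big)dt+g(y_T^\circ-H\zeta_T)-g(y^\circ_T).
\end{equation}
This is the sum of a linear form in $\zeta$, a bilinear form in $(X,\zeta)$ and a quadratic form in $\zeta$, each of norm at most $C$. Let $Y=\mc Y(X^*,\zeta^*)$.

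\begin{lemma}\label{lem:girsanov}
Let $\mc Z_t=\exp\big(\delta\int_0^t\ip{\Sigma\tp p}{dW}-\frac{\delta^2}2\int_0^t|\Sigma\tp p|^2dt'\big)$. Then $d\wh{\mb P}=\mc Z_T\,d\mb P$ defines a probability measure that agrees with $\mb P$ on $\mc F_0$, and $\wh W$ is an $(\mc F_t)$-Wiener process under $\wh{\mb P}$. Moreover,
\begin{equation}\label{eq:rep}
e^{\delta\Lambda(u^*)}=\mc Z_T\,e^{\delta V(0,X_0)+\delta Y}.
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for $V(t,X_t^*)$ and \eqref{eq:HJB} give \eqref{eq:rep}. Let $\Omega_M=\{a+\|\xi\|\le M\}\in\mc F_0$, let $T_l$ be the first time at which $|X^*|\ge l$, and let $d\mb P_l=\mc Z_{T\wedge T_l}d\mb P$. Under the probability $\mb P_l$, the drift of $X^*$ has linear growth uniformly in $l$. Hence the $\mb P_l$-expectation of $1_{\Omega_M}\|X^*\|^2$ is bounded in $l$, and
\[
\E[\mc Z_T1_{\Omega_M}]\ge\mb P_l(\Omega_M,\ T_l>T)\longrightarrow\mb P(\Omega_M).
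\]
Letting $M\to\infty$ shows that the supermartingale $\mc Z$ is a martingale. Girsanov's theorem completes the proof.
\end{proof}

Under $\wh{\mb P}$, the process $X^*$ solves
\begin{equation}\label{eq:hat}
dX=\big(AX+B\varphi(t,X)+b+\delta\Sigma\Sigma\tp(\Pi X+s)+D(\xi+\mc LX)\big)dt+\Sigma\,d\wh W .
\end{equation}
Let $X^\xi$ be the solution from $X_0$ of \eqref{eq:hat} with the term $\Sigma\,d\wh W$ deleted. It is $\mc F_0$-measurable. Define
\[
Y_0=\mc Y(X^\xi,\xi+\mc LX^\xi),\quad \Theta=\frac1\delta\log\wh\E[e^{\delta Y}|\mc F_0],\quad \mc D=e^{\delta(Y-\Theta)},\quad h=\wh\E[\mc D\log\mc D|\mc F_0].
\]

\begin{lemma}\label{lem:cond}
If $\rho\le c$, then $\Theta$ is finite and
\begin{gather}
|Y_0|\le C\beta(a+\|\xi\|),\qquad|\Theta-Y_0|\le C(\varsigma\beta+\beta^2),\label{eq:Theta}\\
\varsigma^2h+\wh\E[\mc D\kappa^2|\mc F_0]\le C\beta^2.\label{eq:h}
\end{gather}
\end{lemma}

\begin{proof}
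Let $Z=X^*-X^\xi$. Gr\"onwall's inequality gives
\[
\|X^\xi\|\le C(a+\|\xi\|),\qquad\|\xi+\mc LX^\xi\|\le C\beta,\qquad\|Z\|\le C\Big\|\int_0^\cdot\Sigma\,d\wh W\Big\| .
\]
The last integral has at most $2n$ nonzero coordinates, each a Gaussian martingale of variance at most $C\varsigma^2$. By the reflection principle, $\|Z\|\le C\varsigma\chi$ for some $\chi\ge0$ with $\wh\E[e^{\chi^2}|\mc F_0]\le2$.

The structure of $\mc Y$ gives the bound on $Y_0$, as well as $|Y-Y_0|\le C(\beta\|Z\|+\rho\|Z\|^2)$. Thus $U=\delta(Y-Y_0)$ satisfies
\[
|U|\le\alpha\chi+\alpha'\chi^2,\qquad \alpha=C\delta\varsigma\beta,\quad\alpha'=C\delta\varsigma^2\rho .
\]
Here $\alpha'\le\alpha$, because $\rho\le\beta$. Also $\alpha'\le1/16$ when $\rho$ is small. Let $\tilde U=U-\wh\E[U|\mc F_0]$. Then
\[
|\wh\E[U|\mc F_0]|\le2\alpha,\qquad \tilde U^2\le C\alpha^2(1+\chi^4),\qquad2|\tilde U|\le\tfrac12\chi^2+C(1+\alpha^2).
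\]
The function $\psi(\theta)=\log\wh\E[e^{\theta\tilde U}|\mc F_0]$ is convex and nonnegative, with $\psi(0)=0$. From $e^x\le1+x+\frac12x^2e^{|x|}$ we get
\[
\psi(1)\le\psi(2)\le\log\big(1+C\alpha^2e^{C\alpha^2}\big)\le C\alpha^2 .
\]
Since $\delta(\Theta-Y_0)=\wh\E[U|\mc F_0]+\psi(1)$ and $\delta\varsigma^2\le1$, this proves \eqref{eq:Theta}. By convexity, $h=\psi'(1)-\psi(1)\le\psi(2)$. Hence $\varsigma^2h\le C\delta^2\varsigma^4\beta^2\le C\beta^2$.

For the remaining bound we use the entropy inequality. For probability measures $P'\ll P$ and a random variable $\Phi\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:ent}
\E^{P'}\Phi\le\E^{P'}\log\frac{dP'}{dP}+\log\E^Pe^\Phi ,
\end{equation}
and the same holds for conditional expectations. In particular, $\wh\E[\mc D\chi^2|\mc F_0]\le h+\log2$. Since $\kappa\le C(\beta+\rho\varsigma\chi)$, we conclude that $\wh\E[\mc D\kappa^2|\mc F_0]\le C\beta^2+C\rho^2\varsigma^2(h+1)\le C\beta^2$.
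\end{proof}

By \eqref{eq:rep}, $J(u^*)=\E e^{\delta(V(0,X_0)+\Theta)}$. When this is finite, we define a probability measure $\mb Q$ by
\begin{equation}\label{eq:Q}
d\mb Q=\frac{e^{\delta\Lambda(u^*)}}{J(u^*)}\,d\mb P=\frac{e^{\delta(V(0,X_0)+\Theta)}}{J(u^*)}\,\mc D\,d\wh{\mb P}.
\end{equation}
The loss of optimality is controlled by the mean \emph{square} of the perturbation under this measure.

\begin{proposition}\label{prop:gap}
If $\rho\le c$ and $J(u^*)<\infty$, then $\mc J(u^*)\le\mc J(u)+C\,\EQ\beta^2$ for every admissible $u$.
\end{proposition}

\begin{proof}
We may assume that $\EQ\beta^2<\infty$. Proposition~\ref{prop:path} and $\log x\le x-1$ give
\begin{equation}\label{eq:lower}
\Lambda(u)-\Lambda(u^*)\ge-C\kappa^2-\lambda^{-1}\big(\log\mc D+\mc M/\mc D-1\big).
\end{equation}
By \eqref{eq:Q}, $\EQ[\,\cdot\,|\mc F_0]=\wh\E[\mc D\,\cdot\,|\mc F_0]$. Hence $\EQ[\log\mc D|\mc F_0]=h$ and $\EQ(\log\mc D)^-\le1$. Also $\EQ[\mc M/\mc D|\mc F_0]=\wh\E[\mc M|\mc F_0]\le1$, because $\mc M$ is the terminal value of a positive $\wh{\mb P}$-local martingale started at $1$. By \eqref{eq:h}, the right-hand side of \eqref{eq:lower} is therefore $\mb Q$-integrable, with mean at least $-C\,\EQ\beta^2$. It remains to apply Jensen's inequality to
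\[
\mc J(u)-\mc J(u^*)=\delta^{-1}\log\EQ e^{\delta(\Lambda(u)-\Lambda(u^*))}.\qedhere
\]
\end{proof}

\begin{theorem}[Stability of the nominal feedback]\label{thm:single}
Let Assumption~\ref{as:single} hold. Suppose that $\xi$ is independent of $X_0$, that $\E\exp(\|\xi\|^2/\nu^2)\le2$ for some $\nu>0$, and that
\begin{equation}\label{eq:init}
\frac1\delta\log\E\exp\Big(\delta V(0,X_0)+\frac\delta L|X_0|^2\Big)\le L .
\end{equation}
If $\rho+(1+\delta)\nu^2\le c$, then $\mc J(u^*)\le C$ and
\[
\mc J(u^*)-\inf_u\mc J(u)\le C\big(\nu^2+\delta^2\nu^4+\rho^2\big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Theta},
\begin{equation}\label{eq:Theta2}
|\Theta|\le C_1\big(a\|\xi\|+\|\xi\|^2+\rho a^2\big).
\end{equation}
For small $\rho$, Young's inequality gives $\Theta+\frac1{2L}|X_0|^2+\|\xi\|^2\le\frac1L|X_0|^2+C+C\|\xi\|^2$. If $C\delta\nu^2\le1$, then $\E e^{C\delta\|\xi\|^2}\le2^{C\delta\nu^2}$ by Jensen's inequality. Independence and \eqref{eq:init} now imply
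\[
\E\exp\Big(\delta\Big[V(0,X_0)+\Theta+\frac{|X_0|^2}{2L}+\|\xi\|^2\Big]\Big)\le e^{C\delta}.
\]
Thus $\mc J(u^*)\le C$. Dividing by $J(u^*)\ge1$ and using Jensen's inequality under $\mb Q$, we also obtain $\EQ[a^2+\|\xi\|^2]\le C$.

Let $q^2=\EQ[\|\xi\|^2|X_0]$, which is finite a.s. Given $X_0$, the density of $\mb Q$ with respect to $\mb P$ on $\mc F_0$ is $e^{\delta\Theta}/\E[e^{\delta\Theta}|X_0]$. The logarithm of the denominator is at least $\delta\E[\Theta|X_0]$. Hence \eqref{eq:ent}, \eqref{eq:Theta2} and $\E\|\xi\|^2\le\nu^2$ give
\[
\frac{q^2}{\nu^2}\le\log2+\delta\EQ[\Theta|X_0]-\delta\E[\Theta|X_0]\le1+C_1\delta\big(aq+q^2+a\nu+\nu^2+2\rho a^2\big).
\]
Multiply by $\nu^2$, and take $c$ so small that $C_1\delta\nu^2\le1/4$. Young's inequality then gives $q^2\le C\nu^2+C(\delta^2\nu^4+\rho^2)a^2$. Therefore $\EQ\beta^2\le C(\nu^2+\delta^2\nu^4+\rho^2)$, and Proposition~\ref{prop:gap} applies.
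\end{proof}

\section{Major-Minor LQG Risk-Sensitive Mean-Field Games}\label{sec:game}
\subsection{Finite-Population Model}

We use the model of \cite{LFB}. Agent $0$ is the major agent, and we set $k(0)=0$. Each minor agent $i\in\mc N=\{1,\dots,N\}$ has a type $k=k(i)\in\mc K=\{1,\dots,K\}$, and $N_k$ agents have type $k$. With $x^{(N)}=\frac1N\sum_{i\in\mc N}x^i$, the $\mb R^n$-valued states satisfy
\begin{align}
dx^0_t&=\big(A_0x^0_t+F_0x^{(N)}_t+B_0u^0_t+b_0(t)\big)dt+\sigma_0(t)dw^0_t,\label{eq:major}\\
dx^i_t&=\big(A_kx^i_t+F_kx^{(N)}_t+G_kx^0_t+B_ku^i_t+b_k(t)\big)dt+\sigma_k(t)dw^i_t.\label{eq:minor}
\end{align}
The $w^i$ are independent $r$-dimensional Wiener processes, and the $b_k,\sigma_k$ are deterministic and continuous. The tracking errors are
\[
y^0=x^0-H_0x^{(N)}-\eta_0,\qquad y^i=x^i-H_kx^0-\wh H_kx^{(N)}-\eta_k .
\]
The cost $J_i^{(N)}$ and the certainty equivalent $\mc J_i^{(N)}$ of agent $i\ge0$ are given by \eqref{eq:fg}--\eqref{eq:cost}, with $(y^i,u^i)$ and the parameters $(Q_k,S_k,R_k,\wh Q_k,\delta_k)$ for $k=k(i)$.

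\begin{assumption}\label{as:convex}
For $0\le k\le K$, we have $\delta_k>0$, $R_k>0$, $\wh Q_k\ge0$ and $Q_k\ge S_kR_k^{-1}S_k\tp$.
\end{assumption}

Let $\mc F^{[i]}_t$ be generated by all initial states, the whole paths of $w^j$ for $j\in\mc N\setminus\{i\}$, and the paths of $w^0,w^i$ up to time $t$. The set $\mc U^i$ of deviations of agent $i$ consists of all $\mc F^{[i]}$-progressive controls with $\|u^i\|_2<\infty$ a.s. It includes the full-information controls used in \cite{LFB}. When one agent deviates, the others keep their feedback laws. The \emph{Nash error} of agent $i$ at a profile $u^*$ is
\[
\varepsilon_i=\mc J_i^{(N)}(u^{i,*},u^{-i,*})-\inf_{u^i\in\mc U^i}\mc J_i^{(N)}(u^i,u^{-i,*}),
\]
with $\varepsilon_i=\infty$ if the first term is infinite.

\subsection{Infinite-Population Model and Consistency Equations}

Fix a probability vector $\pi$ on $\mc K$, and let
\[
\tau_N=\sum_{k\in\mc K}\Big|\frac{N_k}N-\pi_k\Big| .
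\]
The mean field is $\bar x=(\bar x^1,\dots,\bar x^K)$. In the limiting model, $x^{(N)}$ is replaced by $\bar x^\pi=\sum_k\pi_k\bar x^k$. Following \cite{Huang,LFB}, we use the extended states $X^0=(x^0,\bar x)$ and $X^i=(x^i,x^0,\bar x)$. Affine feedback laws $\varphi_0,\dots,\varphi_K$ generate the mean-field equation
\begin{equation}\label{eq:mf}
d\bar x^k_t=\big(A_k\bar x^k_t+F_k\bar x^\pi_t+G_kx^0_t+B_k\varphi_k(t,\bar x^k_t,x^0_t,\bar x_t)+b_k\big)dt,\qquad k\in\mc K,
\end{equation}
with deterministic $\bar x_0$. We abbreviate it as $d\bar x=(\bar A\bar x+\bar Gx^0+\bar m)dt$. With $F_k^\pi=[\pi_1F_k,\dots,\pi_KF_k]$, set
\begin{gather}
\mb A_0=\begin{bmatrix}A_0&F_0^\pi\\ \bar G&\bar A\end{bmatrix},\quad
\mb M_0=\begin{bmatrix}b_0\\ \bar m\end{bmatrix},\quad
\mb B_0=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
\Sigma_0=\begin{bmatrix}\sigma_0\\0\end{bmatrix},\quad
\mb B_k=\begin{bmatrix}B_k\\0\end{bmatrix},\notag\\
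\mb A_k=\begin{bmatrix}A_k&[G_k\ \ F_k^\pi]\\0&\mb A_0+\mb B_0\partial_X\varphi_0\end{bmatrix},\quad
\mb M_k=\begin{bmatrix}b_k\\ \mb M_0+\mb B_0\varphi_0(t,0)\end{bmatrix},\quad
\Sigma_k=\begin{bmatrix}\sigma_k&0\\0&\Sigma_0\end{bmatrix}.\label{eq:coef}
\end{gather}
Define also $\Gamma_0X^0=x^0-H_0\bar x^\pi$ and $\Gamma_kX^i=x^i-H_kx^0-\wh H_k\bar x^\pi$.

The \emph{consistency equations} require that, for each $0\le k\le K$, the triple $(\varphi_k,\Pi_k,s_k)$ satisfy \eqref{eq:phi}--\eqref{eq:s} with the cost parameters of index $k$ and
\begin{equation}\label{eq:cons}
(A,B,b,\Sigma,\Gamma,\eta)=(\mb A_k,\mb B_k,\mb M_k,\Sigma_k,\Gamma_k,\eta_k).
\end{equation}
We write $V_k$ for the corresponding function $V$. The matrices $\Pi_0,\dots,\Pi_K$ solve a closed Riccati system, which is that of \cite{LFB}. Given its solution, $s_0,\dots,s_K$ solve a linear terminal value problem.\footnote{In this linear system we retain all contributions of the offsets $\eta_k$, including those to $s_k(T)$ and $\mb M_k$, which the formulas displayed in \cite{LFB} omit.}

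\begin{assumption}\label{as:ric}
The Riccati system has a solution on $\mc T$. The number $L$ bounds $T$, $\delta_1,\dots,\delta_K$, $\delta_0\|\sigma_0\|^2$ and $|\bar x_0|$. For $0\le k\le K$, it also bounds the norms of $\Pi_k$, $R_k^{-1}$ and all matrix and vector coefficients of the finite-population model.
\end{assumption}

For a fixed model, Assumption~\ref{as:ric} requires only that the Riccati system be solvable. In the norms of Section~\ref{sec:single}, we have $|\mb A_k|\le C(1+\max_l|\Pi_l|)$ and $|\mb M_k|\le C(1+\max_l|s_l|)$, with $C$ independent of $K$. Gr\"onwall's inequality thus gives $\max_k\|s_k\|\le C$. The first bound also shows that, on a sufficiently short horizon, the Riccati solution exists and is bounded independently of $K$.

\begin{assumption}\label{as:init}
The initial states are independent of each other and of the Wiener processes. For $i\in\mc N$, we have $\E x^i_0=\bar x_0^{k(i)}$ and $\E\exp(|x_0^i|^2/L)\le L$. For every $i\ge0$, condition \eqref{eq:init} holds with $(\delta,V,X_0)=(\delta_{k(i)},V_{k(i)},X^i_0)$.
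\end{assumption}

The limiting cost of agent $i$ is $\E\exp(\delta_kV_k(0,X_0^i))$, so \eqref{eq:init} asks for slightly more than its finiteness. After $L$ is enlarged, the moment conditions hold for uniformly bounded initial states. For a fixed model with one Gaussian initial law per index $k$, they hold exactly when the limiting costs are finite. Indeed, Gaussian integrability of the exponential of a quadratic function is an open condition on its Hessian.

\subsection{$\varepsilon$-Nash Property}

In the finite population, the \emph{mean-field strategies} are
\begin{equation}\label{eq:strat}
u^{0,*}_t=\varphi_0(t,x^0_t,\bar x_t),\qquad u^{i,*}_t=\varphi_{k(i)}(t,x^i_t,x^0_t,\bar x_t),
\end{equation}
where $\bar x$ solves \eqref{eq:mf} along the observed path of $x^0$. They are decentralized, in the sense that each agent observes only its own state and that of the major agent.

We use the sub-Gaussian norm $\|U\|_{\psi_2}=\inf\{\nu>0:\E e^{|U|^2/\nu^2}\le2\}$. For independent centered real random variables, $\|\sum_jU_j\|^2_{\psi_2}\le C\sum_j\|U_j\|_{\psi_2}^2$ with an absolute constant \cite[Proposition 2.6.1]{Ver}. The inequality extends coordinatewise to $\mb R^n$.

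\begin{lemma}\label{lem:red}
Let Assumptions~\ref{as:convex}--\ref{as:init} hold, and let all agents other than $i\ge0$ follow \eqref{eq:strat}. Then the problem of agent $i$ has the form \eqref{eq:dyn}--\eqref{eq:cost}, with state $X^i$, filtration $\mc F^{[i]}$ and nominal data \eqref{eq:cons}. The process $\xi$ is a linear function of $(x_0^j-\bar x_0^{k(j)},w^j)_{j\in\mc N\setminus\{i\}}$, and
\[
\E\exp(\|\xi\|^2/\nu^2)\le2\quad\text{with}\quad\nu^2=C/N .
\]
One may take $\rho=C\tau_N$ if $i=0$, and $\rho=C(\tau_N+1/N)$ otherwise.
\end{lemma}

\begin{proof}
Let $\zeta=x^{(N)}-\bar x^\pi$. By \eqref{eq:major}--\eqref{eq:coef}, the equations for $X$ and $y$ in \eqref{eq:dyn} hold for the major agent with $W=w^0$, $D=D_0:=[F_0\tp,0]\tp$ and $H=H_0$. They hold for a minor agent of type $k$ with $W=(w^i,w^0)$, $D=[F_k\tp,F_0\tp,0]\tp$ and $H=\wh H_k$. It remains to decompose $\zeta$.

In what follows, sums over $j$ run over $\mc N\setminus\{i\}$. Let $\mc A_j=A_{k(j)}+B_{k(j)}\partial_x\varphi_{k(j)}$, where the derivative is taken in the agent's own state. Let $\Upsilon_j(t,t')$ be the transition matrix of $\mc A_j$. Subtracting \eqref{eq:mf} from \eqref{eq:minor}, we find that $e^j=x^j-\bar x^{k(j)}$ solves
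\[
de^j=(\mc A_je^j+F_{k(j)}\zeta)dt+\sigma_{k(j)}dw^j .
\]
Let $v^j$ solve the same equation with $\zeta=0$ and $v_0^j=e_0^j$, and put $v=\frac1N\sum_jv^j$. Variation of constants gives
\[
\zeta_t=v_t+\Xi X^i_t+\int_0^t\frac1N\sum_j\Upsilon_j(t,t')F_{k(j)}\zeta_{t'}\,dt',
\]
where
\[
\Xi X^i=\sum_{k\in\mc K}\Big(\frac{N_k}N-\pi_k\Big)\bar x^k+\frac{x^i-\bar x^{k(i)}}N ,
\]
and the last term is omitted for $i=0$. The kernel of this Volterra equation is bounded by $C$. Its solution operator $\mc R$ is therefore linear, with $|(\mc R\phi)_t|\le C\sup_{t'\le t}|\phi_{t'}|$. We take $\xi=\mc Rv$ and $\mc L=\mc R\Xi$. Neither depends on $u^i$, and $\mc L$ satisfies the stated bound.

Finally,
\[
\|v\|\le\Big|\frac1N\sum_jv_0^j\Big|+\int_0^T\Big|\frac1N\sum_j\mc A_j(t)v^j_t\Big|dt+\Big\|\frac1N\sum_j\int_0^\cdot\sigma_{k(j)}dw^j\Big\| .
\]
For each $t$, the $v_t^j$ are independent and centered, with $\psi_2$ norms at most $C$. By the quoted inequality and the triangle inequality, the first two terms have $\psi_2$ norms at most $C/\sqrt N$. The reflection principle gives the same bound for the third. Since $\|\xi\|\le C\|v\|$, the proof is complete.
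\end{proof}

\begin{theorem}[$\varepsilon$-Nash property]\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:init} hold. There are constants $c,C>0$, depending only on $L,n,m,r$, such that the following holds whenever $\tau_N+(1+\delta_0)/N\le c$. Under the strategies \eqref{eq:strat}, every certainty equivalent is at most $C$, and
\begin{equation}\label{eq:main}
\varepsilon_0\le C\Big(\frac1N+\tau_N^2+\frac{\delta_0^2}{N^2}\Big),\qquad\max_{i\in\mc N}\varepsilon_i\le C\Big(\frac1N+\tau_N^2\Big).
\end{equation}
If also $\delta_0\le L$, then for all $i\ge0$ and $u^i\in\mc U^i$,
\begin{equation}\label{eq:mainJ}
J_i^{(N)}(u^{i,*},u^{-i,*})\le J_i^{(N)}(u^i,u^{-i,*})+C\Big(\frac1N+\tau_N^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
The problem in Lemma~\ref{lem:red} satisfies Assumption~\ref{as:single} and \eqref{eq:init}, with $L$ replaced by a constant $C$. Its input $\xi$ is $\mc F_0^{[i]}$-measurable and independent of $X_0^i$. For $c$ small, Theorem~\ref{thm:single} applies with $\nu^2=C/N$. This gives the bound on the certainty equivalents and, since $\delta_k\le L$ for $k\in\mc K$, both parts of \eqref{eq:main}. With $k=k(i)$, the possible decrease of $J_i^{(N)}$ is
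\[
J_i^{(N)}(u^{i,*},u^{-i,*})\big(1-e^{-\delta_k\varepsilon_i}\big)\le e^{C\delta_k}\delta_k\varepsilon_i ,
\]
which gives \eqref{eq:mainJ}.
\end{proof}

\begin{remark}[Heterogeneous populations]
If the assumptions hold for $\pi_k=N_k/N$, then $\tau_N=0$ and the error in \eqref{eq:mainJ} is $C/N$. This includes the case $K=N$, in which no law of large numbers is available within a subpopulation.
\end{remark}

\subsection{Risk-Adjusted Strategies}\label{sec:adj}

Consider a major agent that pools $N$ units with independent shocks and applies a fixed risk sensitivity to their total cost. In per-unit variables, $\sigma_0$ has order $N^{-1/2}$ and $\delta_0$ has order $N$. In this regime, the bound on $\varepsilon_0$ in \eqref{eq:main} does not vanish. The reason is that the measure $\mb Q$ can displace the empirical average by an amount of order $\delta_0/N$. We correct for this by letting the major agent forecast $\bar x^\pi+\mu$, where $\mu\in C(\mc T;\mb R^n)$ is deterministic.

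Specifically, in \eqref{eq:cons} for $k=0$ only, we use
\begin{equation}\label{eq:shift}
b=\mb M_0+D_0\mu,\qquad\eta=\eta_0+H_0\mu .
\end{equation}
Formulas \eqref{eq:mf} and \eqref{eq:coef} are kept, with the new feedback laws inserted. The minor agents thus anticipate the major agent's new behavior without adopting its forecast. The matrices $\Pi_k$ do not change. The new vectors $s_k^\mu$ solve a linear system, are affine in $\mu$, and satisfy
\begin{equation}\label{eq:slip}
\max_k\|s_k^\mu-s_k^{\mu'}\|\le C\|\mu-\mu'\|
\end{equation}
by Gr\"onwall's inequality. We call the resulting strategies \eqref{eq:strat} \emph{$\mu$-adjusted}. They use the same observations and feedback gains as before.

\begin{theorem}[Risk-adjusted $\varepsilon$-Nash property]\label{thm:adj}
Let Assumptions~\ref{as:convex}--\ref{as:init} hold, and let $x_0^0$ be deterministic with $|x_0^0|\le L$. There are constants $c,C>0$, depending only on $L,n,m,r$, with the following property. Whenever $\tau_N+(1+\delta_0)/N\le c$, there is a deterministic $\mu$ with $\|\mu\|\le C\delta_0/N$ for which the $\mu$-adjusted strategies satisfy
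\[
\max_{0\le i\le N}\varepsilon_i\le C\Big(\frac1N+\tau_N^2\Big).
\]
\end{theorem}

\begin{proof}
Let $\|\mu\|\le1$. The proof of Lemma~\ref{lem:red} applies to the adjusted strategies. It gives the same $\xi$ and $\mc L$, since these depend on the feedback laws only through their gains.

\emph{(I) Minor agents.} The Hessian of $V_k$ is unchanged, so the adjustment changes $V_k(0,X)$ by at most $C(1+|X|)\le C+|X|^2/(2L)$. Hence \eqref{eq:init} still holds with a larger constant. Theorem~\ref{thm:single} gives the claimed bound for $i\in\mc N$, for every such $\mu$.

\emph{(II) The major agent's problem.} This problem has the form \eqref{eq:dyn}, with nominal data \eqref{eq:shift}, input $\tilde\xi=\xi-\mu$ and $\rho=C\tau_N$. Its initial state is deterministic and $a\le C$. By \eqref{eq:hat} and \eqref{eq:slip}, all arguments of the quadratic expression \eqref{eq:Y} defining $Y_0$ are jointly affine in $(\mu,\tilde\xi)$, with coefficients bounded by $C$. Consequently,
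\[
|Y_0-c_\mu-\ell_\mu(\tilde\xi)|\le C\|\tilde\xi\|^2
\]
for a number $c_\mu$ and a linear form $\ell_\mu$ on $C(\mc T;\mb R^n)$ such that
\begin{equation}\label{eq:ell}
\|\ell_\mu\|\le C_2,\qquad\|\ell_\mu-\ell_{\mu'}\|\le C_2\|\mu-\mu'\| .
\end{equation}
Together with \eqref{eq:Theta}, this gives
\begin{equation}\label{eq:Delta}
\Theta=c_\mu+\ell_\mu(\tilde\xi)+\Delta,\qquad|\Delta|\le C\big(\|\tilde\xi\|^2+\rho^2+\varsigma^2\big).
\end{equation}

\emph{(III) Choice of $\mu$.} For a linear form $\ell$ with $\|\ell\|\le C_2$, let $\mb P^\ell$ be the probability measure whose $\mb P$-density is proportional to $e^{\delta_0\ell(\xi)}$. Represent $\ell\circ\mc R$ by a finite vector measure on $\mc T$. The stochastic Fubini theorem then gives
\[
\delta_0\ell(\xi)=\frac{\delta_0}N\sum_{j\in\mc N}\Big(\ip{\alpha_j}{v_0^j}+\int_0^T\ip{\gamma_j(t)}{dw^j_t}\Big),
\]
with deterministic $\alpha_j,\gamma_j$ bounded by $C$. We may assume that $\delta_0\le N$.

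The density factorizes, so all the $v_0^j$ and $w^j$ remain independent under $\mb P^\ell$. Each $w^j$ becomes a Wiener process with a deterministic drift. The new law of $v_0^j$ has density at most $e^{C|x|}$ with respect to the old one, since its normalizing constant is at least $1$ by Jensen's inequality. Its $\psi_2$ norm is therefore still at most $C$.

Now $\xi-\E^\ell\xi$ is obtained from the recentered $v_0^j,w^j$ by the same linear map as before. The last part of the proof of Lemma~\ref{lem:red} shows that, uniformly in $\|\ell\|\le C_2$,
\begin{equation}\label{eq:tilt}
\E^\ell\exp\big(\|\xi-\E^\ell\xi\|^2/\nu^2\big)\le2,\qquad\nu^2=C/N .
\end{equation}
The derivative of $\E^\ell\xi_t$ in a direction $\dot\ell$ is $\delta_0\operatorname{Cov}^\ell(\xi_t,\dot\ell(\xi))$. By \eqref{eq:tilt}, its norm is at most $\delta_0\nu^2\|\dot\ell\|$. Integrating along a segment, we get
\[
\|\E^\ell\xi-\E^{\ell'}\xi\|\le\delta_0\nu^2\|\ell-\ell'\| .
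\]
Recall \eqref{eq:ell} and $\E\xi=0$. When $C_2\delta_0\nu^2\le1/2$, it follows that $\mu\mapsto\E^{\ell_\mu}\xi$ is a contraction of the closed unit ball of $C(\mc T;\mb R^n)$ into itself. Let $\mu$ be its fixed point. Then $\|\mu\|\le C_2\delta_0\nu^2\le C\delta_0/N$.

\emph{(IV) The major agent's error.} Put $\ell=\ell_\mu$, so that $\tilde\xi=\xi-\E^\ell\xi$. For $\delta_0\nu^2$ small, \eqref{eq:Delta} and \eqref{eq:tilt} give $\E^\ell[(1+\|\tilde\xi\|^2)e^{\delta_0\Delta}]<\infty$. The major agent's cost is therefore finite. By \eqref{eq:Q}, the density of $\mb Q$ with respect to $\mb P^\ell$ on $\mc F_0^{[0]}$ is $e^{\delta_0\Delta}/\E^\ell e^{\delta_0\Delta}$, and $q^2=\EQ\|\tilde\xi\|^2$ is finite. From \eqref{eq:ent} and Jensen's inequality,
\[
\frac{q^2}{\nu^2}\le\log2+\delta_0\big(\EQ\Delta-\E^\ell\Delta\big)\le1+C\delta_0\big(q^2+\nu^2+\rho^2+\varsigma^2\big).
\]
Since $\delta_0\varsigma^2\le1$ and $\delta_0\nu^2$ is small, we obtain $q^2\le C(\nu^2+\rho^2)$. Proposition~\ref{prop:gap} now gives $\varepsilon_0\le C(q^2+\rho^2)\le C(N^{-1}+\tau_N^2)$.
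\end{proof}

\subsection{Two Toy Models}

Both models have $n=2$ and $m=r=T=1$. A second superscript denotes a coordinate of the state. The deviations used below do not anticipate any noise, so the lower bounds also hold for the admissible set of \cite{LFB}.

In the first model,
\[
dx^{i,1}=u^i\,dt\quad(i\ge0),\qquad dx^{i,2}=dw^i\quad(i\in\mc N),\qquad x^{0,2}\equiv0 .
\]
Every agent $i\ge0$ starts from $x_0^{i,1}=1$ and has
\[
\Lambda_i=\frac12\int_0^1(u^i_t)^2dt+\frac12\big(x_1^{i,1}-x_1^{(N),2}\big)^2 .
\]
There are two types, with $x_0^{i,2}=1$ and $x_0^{i,2}=-1$ respectively. We take $\delta_1=\delta_2=1$, $\pi=(\frac12,\frac12)$ and $N_2\ge N_1$, so that $\tau_N=(N_2-N_1)/N$.

In the limiting model, the relevant tracking error $y=x^{i,1}-\bar x^{\pi,2}$ obeys $dy=u^i\,dt$ with $y_0=1$. The consistency equations are solved by $V_k=y^2/(2(2-t))$ and $\varphi_k=-y/(2-t)$, which gives $u^{i,*}\equiv-\frac12$. Assumptions~\ref{as:convex}--\ref{as:init} hold with $L$ independent of $N$ and $\delta_0$.

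\begin{proposition}[Sharpness]\label{prop:toy1}
In the first model, let $\theta=\delta_{k(i)}/N$.
\begin{itemize}
\item[(i)] Under the mean-field strategies, every agent $i\ge0$ with $\theta<1$ has
\[
\varepsilon_i\ge\frac{1-\log2}{2N}+\frac{(\theta+2\tau_N)^2}{16}.
\]
\item[(ii)] Consider any profile in which $u^0$ is independent of the minor agents' noises, as it is when the major agent observes only its own state. If $\delta_0<N$, then $\varepsilon_0\ge(1-\log2)/(2N)$. If $\delta_0\ge N$, the major agent's cost is infinite, although it has a deviation of finite cost whenever $\delta_0<2N$.
\end{itemize}
\end{proposition}

\begin{proof}
Whatever the other agents do, $y=x^{i,1}-x^{(N),2}$ satisfies $dy=u^i\,dt+N^{-1/2}dw$ and $y_0=1+\tau_N$, where $w$ is a Wiener process. For $\theta<2$, the Riccati equation \eqref{eq:Pi} of this scalar problem has the solution $P(t)=1/(1+(1-\theta)(1-t))$. By Lemma~\ref{lem:girsanov} with $\zeta=0$, the feedback $u^i=-Py$ has certainty equivalent
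\begin{equation}\label{eq:full}
\frac{(1+\tau_N)^2}{2(2-\theta)}+\frac1{2N}\int_0^1\frac{dt}{1+(1-\theta)t}.
\end{equation}
Now take a deterministic control with $\int_0^1u^i\,dt=\alpha$. A Gaussian integration shows that its cost is infinite if $\theta\ge1$. If $\theta<1$, its certainty equivalent is at least
\begin{equation}\label{eq:open}
\frac{\alpha^2}2+\frac{(1+\tau_N+\alpha)^2}{2(1-\theta)}+\frac1{2N}\int_0^1\frac{dt}{1-\theta t},
\end{equation}
with equality for a constant control. The difference between \eqref{eq:open} and \eqref{eq:full} equals
\[
\frac{2-\theta}{2(1-\theta)}\Big(\alpha+\frac{1+\tau_N}{2-\theta}\Big)^2+\frac1{2N}\int_0^1\frac{t\,dt}{(1-\theta t)(1+t-\theta t)}.
\]
The integral is at least $\int_0^1t(1+t)^{-1}dt=1-\log2$. At $\alpha=-\frac12$, the first term is $(\theta+2\tau_N)^2/(8(1-\theta)(2-\theta))$, which proves (i). Conditioning on $u^0$ proves (ii).
\end{proof}

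Every term of \eqref{eq:main} is therefore needed. When $\tau_N\to0$, the mean-field strategies of this model have vanishing Nash errors if and only if $\delta_0=o(N)$. Part (ii) shows that no decentralized design can improve, in general, on the rate $1/N$ or on the order of the range of $\delta_0$ in Theorem~\ref{thm:adj}.

The second model concerns the initial states. Let $K=1$ and $\delta_0=\delta_1=1$. The major agent has state zero and $\Lambda_0=\frac12\int_0^1(u^0_t)^2dt$. The minor states are constant in time, $x^i=(z_i,0)$, where the $z_i$ are independent, identically distributed and centered. Take $H_1=0$, $\eta_1=0$ and $\wh H_1(x^1,x^2)=(0,x^1)$, so that $y^i=(z_i,-z^{(N)})$ with $z^{(N)}=\frac1N\sum_jz_j$. For $y=(y_1,y_2)$, let $f(y,u)=\frac12(u+y_2)^2$ and $g(y)=\frac12y_1^2$. Then
\[
\Lambda_i=\frac12z_i^2+\frac12\int_0^1\big(u^i_t-z^{(N)}\big)^2dt .
\]
The Riccati solutions are constant, and Assumptions~\ref{as:convex} and~\ref{as:ric} hold. The mean-field strategy is $u^{i,*}=0$, and the limiting cost is $\E e^{z_1^2/2}$.

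\begin{proposition}[Need for the moment condition]\label{prop:toy2}
In the second model, suppose that the limiting cost is finite. If $\E e^{(1+\gamma)z_1^2/2}<\infty$ for some $\gamma>0$, then Assumption~\ref{as:init} holds and the Nash errors are $O(1/N)$. Otherwise, for every $N$, each minor agent has infinite cost under the mean-field strategies and has a deviation of finite cost.
\end{proposition}

\begin{proof}
Since $V_1(0,X_0^i)=z_i^2/2$ and $|X_0^i|=|z_i|$, the first claim follows from Theorem~\ref{thm:main}. The deviation $u^i=z^{(N)}$ has cost $\E e^{z_1^2/2}<\infty$. On the other hand, Jensen's inequality conditionally on $z_i$ gives
\[
J_i^{(N)}(u^{i,*},u^{-i,*})=\E\exp\big(\tfrac12z_i^2+\tfrac12(z^{(N)})^2\big)\ge\E\exp\big(\tfrac12(1+N^{-2})z_i^2\big),
\]
which proves the second claim.
\end{proof}

The second case occurs for the sub-Gaussian density proportional to $e^{-z^2/2}/(1+z^2)$.

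\section{Conclusions}\label{sec:conc}

For convex costs, solvable consistency equations and initial states satisfying Assumption~\ref{as:init}, the mean-field strategies of an LQG risk-sensitive major-minor game form an $O(N^{-1}+\tau_N^2)$-Nash equilibrium with unrestricted states and controls. If the major agent's risk sensitivity grows while $\delta_0\|\sigma_0\|^2$ stays bounded, an additional error of order $\delta_0^2/N^2$ can appear. For $\delta_0\le cN$ and a deterministic initial state of the major agent, a deterministic adjustment of its forecast removes this error. These orders are optimal over the class of models considered. We have not addressed the solvability of the coupled Riccati equations on long horizons.

\end{document}
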